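# Regret Thresholds for Undiscounted Reinforcement Learning with Hölder Continuous Interval Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Ortner and Ryabko bounded the regret of undiscounted reinforcement learning on $[0,1]$ when transition probabilities are Hölder continuous in the 1-norm, with exponent $\alpha$ and constant $L$. We determine how far this norm can be weakened to the $q$-norm of the probabilities of intervals. Their rate survives if $\alpha>1-1/q$. If $\alpha<1-1/q$, the minimax regret is of order $T/\log\log T$, and we find its exact leading constant. On the boundary the Hölder *constant* enters the *exponent*. In particular, if the probability of every interval is $L$-Lipschitz in the state, then for a fixed number of actions and large $L$ the minimax regret is $T^{1-\Theta(1/L)}$.

## 1 Introduction

A learner in a continuous state space may never see the same state twice, so it has to rely on experience from nearby states. For the undiscounted setting, Ortner and Ryabko [10] showed that Hölder continuity of rewards and transition probabilities makes this possible. Their algorithm UCCRL cuts $[0,1]$ into intervals and plans optimistically on the aggregated problem. Its regret after $T$ steps is $\tilde O(T^{(2+\alpha)/(2+2\alpha)})$, which is $\tilde O(T^{3/4})$ in the Lipschitz case. They also gave a lower bound of order $\sqrt T$ and suggested studying other assumptions.

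Later work obtained better rates for smooth transition densities [8], a tractable algorithm [11], and adaptive discretization [7]. These papers keep the continuity of transitions in total variation, which restricts the probability of *every measurable set*. UCCRL, however, only estimates probabilities of *intervals*, and continuity of these is a much milder requirement. For example, let the next state be a Lipschitz function of the current state plus independent noise of bounded density. Then interval probabilities are Lipschitz, whereas Hölder continuity in total variation needs some smoothness of the density.

The usual alternative to total variation is the Wasserstein distance, which is weaker still. There the bounds grow exponentially with the planning horizon once the Lipschitz constant exceeds 1 [2, 9], and approximation results for the average reward take the constant to be below 1 [14]. This approach gives no bound of the form $T^{1-c}$ for large constants.

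In this paper we measure the aggregated transition probabilities in the $q$-norm. The case $q=1$ is the assumption of [10], and $q=\infty$ restricts one interval at a time. Let $\beta=1-1/q$, let $H$ bound the bias span, and fix the number of actions. We obtain the following picture.

| Regime | Minimax regret |
|---|---|
| $\alpha>\beta$ | $\tilde O(T^{(2+\alpha)/(2+2\alpha)})$ |
| $\alpha=\beta$, $L$ large | $T^{1-\Theta(L^{-1/\alpha})}$ |
| $\alpha<\beta$ | $(1+o(1))\,H\log(\beta/\alpha)\cdot T/\log\log T$ |

So the rate of [10] extends to all $L$ exactly when $\alpha+1/q>1$, which is Young's condition for the existence of Stieltjes integrals [13]. The main result is the middle row, which contains the case of Lipschitz interval probabilities. There the regret is polynomially sublinear for each $L$, but no exponent below 1 works for all $L$. We are not aware of earlier regret bounds for the classes with $q>1$.

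## 2 Preliminaries

We consider Markov decision processes (MDPs) with state space $[0,1]$ and $A\ge2$ actions. Rewards lie in $[0,1]$ and have mean $r(s,a)$, and the next state is drawn from $p(\cdot|s,a)$. For bounded measurable $f$ let
$$Pf(s,a):=\int f(x)\,p(dx|s,a),\qquad \mathcal Bf(s):=\max_a\{r(s,a)+Pf(s,a)\}.$$
The operator $\mathcal B$ is monotone and commutes with adding constants. We write $\|f\|$ for the supremum norm.

Fix $\alpha\in(0,1]$, $q\in[1,\infty]$, $L>0$ and $H\ge1$, and put $\beta:=1-1/q$. For a signed measure $\nu$ define
$$\|\nu\|_q:=\sup\big\|(\nu(I_1),\dots,\nu(I_n))\big\|_q,$$
where the supremum is over all finite partitions of the state space into intervals. Then $\|\nu\|_1$ is the total variation norm, and $\|\nu\|_\infty=\sup_I|\nu(I)|$. By Hölder's inequality,
$$\sum_{i=1}^n|\nu(I_i)|\le n^\beta\|\nu\|_q,\qquad \|\nu\|_q\le\|\nu\|_1^{1-\beta}\|\nu\|_\infty^{\beta}.\tag{1}$$

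**Assumption 1.** $|r(s,a)-r(s',a)|\le L|s-s'|^\alpha$ for all $s,s',a$.

**Assumption 2.** $\|p(\cdot|s,a)-p(\cdot|s',a)\|_q\le L|s-s'|^\alpha$ for all $s,s',a$.

**Assumption 3.** The optimal average reward $\rho^*$ does not depend on the initial state. There are an optimal policy $\pi^*$ and a measurable $h:[0,1]\to[0,H]$ that satisfy the Poisson equation $\rho^*+h(s)=r(s,\pi^*(s))+Ph(s,\pi^*(s))$.

For $q=1$ this is the setting of [10]. The upper bounds use Assumption 3 only through
$$\mathcal Bh\ge h+\rho^*.\tag{2}$$

The *regret* is $T\rho^*-\sum_{t=1}^Tr_t$, where $r_t$ is the reward at step $t$. Let $R(T)$ be the minimax expected regret over all MDPs satisfying Assumptions 1–3 and all initial states. The algorithm may know $T,A,H,L,\alpha,q$.

Asymptotic notation refers to $T\to\infty$ with the other parameters fixed. The constants $c,C,C_1,C_2$ are positive and depend on $\alpha$ only, and $C$ may change from line to line.

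For a power of two $n$, let $\mathcal I_n$ be the dyadic partition into $n$ equal intervals. An *$n$-step function* is constant on each of these intervals and has values in $[0,H]$. We write $E_nf$ for the function obtained by averaging $f$ over each interval of $\mathcal I_n$.

## 3 Algorithm

We use a variant of UCCRL [10], which in turn builds on UCRL2 [6]. It aggregates the current state and the next state at two different resolutions, and it is optimistic over candidate bias functions instead of MDPs.

> **Algorithm 1**
>
> **Input:** horizon $T$, powers of two $n\le n'$, and a nonempty compact set $\mathcal G$ of $n$-step functions.
>
> **For** episodes $k=1,2,\dots$
>
> 1. For $J\in\mathcal I_{n'}$ let $N(J,a)$ count the earlier steps with $s_t\in J$ and $a_t=a$. For $g\in\mathcal G$ let $\hat Q_g(J,a)$ be the mean of $r_t+g(s_{t+1})$ over these steps, or 0 if there are none. Put
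> $$U_g(J,a):=\hat Q_g(J,a)+\mathrm{conf}(J,a),\qquad \mathrm{conf}(J,a):=2H\sqrt{\frac{n+\log(2n'AT^2)}{\max\{1,N(J,a)\}}}.$$
> 2. Choose $g_k\in\mathcal G$ maximizing $\min_J\{\max_aU_g(J,a)-g(J)\}$.
> 3. In states $s\in J$ play an action maximizing $U_{g_k}(J,a)$. End the episode when some visit count reaches a new power of two.

As with UCCRL, we make no claim that the optimistic choice can be computed efficiently. The algorithm works whenever $\mathcal G$ contains an approximate solution of (2).

**Lemma 4.** *Let $n'\le T$, and assume that*

*(i) for all $g\in\mathcal G$ and all $a$, the function $(r+Pg)(\cdot,a)$ varies by at most $\varepsilon$ on each $J\in\mathcal I_{n'}$;*

*(ii) some $g\in\mathcal G$ satisfies $\mathcal Bg\ge g+\rho^*-\varepsilon'$.*

*Then the expected regret of Algorithm 1 is at most $(\varepsilon'+2\varepsilon)T+O(\sqrt{nn'T}\log T)$.*

The proof is given in Section 5.1.

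## 4 Regret Bounds

**Theorem 5 (upper bounds).** *With suitable inputs, Algorithm 1 gives the following bounds.*

*(a) If $\alpha>\beta$, then $R(T)=O(T^{(2+\alpha)/(2+2\alpha)}\log T)$.*

*(b) If $\alpha=\beta$ and $L\ge1$, then $R(T)=O\big(T^{1-c/(AL^{1/\alpha})}\big)$.*

*(c) If $\alpha<\beta$, then $R(T)\le(1+o(1))\,H\log(\beta/\alpha)\,T/\log\log T$.*

Section 5 contains the proof. The next theorem shows that the losses in (b) and (c) are unavoidable.

**Theorem 6 (lower bounds).**

*(a) If $\alpha=\beta$ and $m:=\lfloor\frac14(L/8)^{1/\alpha}\rfloor-1\ge1$, then $R(T)=\Omega(T^{1-1/m})$. Here $1/m\le CL^{-1/\alpha}$.*

*(b) If $\alpha<\beta$, then $R(T)\ge(1-o(1))\,H\log(\beta/\alpha)\,T/\log\log T$ for every $L>0$.*

*Both bounds hold even if the rewards are deterministic and known to the learner.*

*Proof.* The MDP records a mistake of the learner as a sign, encoded at a very fine scale of the state. The sign is then passed to coarser and coarser scales until it can affect the reward. Magnifying small differences is a familiar source of difficulty for Wasserstein continuous dynamics (cf. [9]). Under Assumption 2 it has to be combined with waiting at each scale.

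Take integers $m\ge\kappa\ge1$, positive integers $N_0,\dots,N_m$ each dividing the next, radii $\delta_0,\dots,\delta_m>0$, and $\tau\ge1$. With $N_{-1}:=N_0$, suppose that
$$\sum_{k=0}^m4N_k\delta_k\le1,\qquad L\delta_k^\alpha\ge8\max\{N_k^{-\beta},N_{k-1}^{-\beta}/\tau\}\ \text{ for all }k,\qquad N_{m-\kappa+1}\ge2T.\tag{3}$$
We show that then
$$R(T)\ge\big(1-(3/4)^\kappa\big)\frac{HT}{m\tau+HN_0^\beta}-2H.\tag{4}$$

*States.* Divide $[0,1]$ into $N_0$ equal cells of level 0. At the left end of each cell of level $k$, reserve two adjacent intervals of length $2\delta_k$. Call their midpoints a *positive* and a *negative atom* of level $k$. If $k<m$, divide the rest of the cell into $N_{k+1}/N_k$ equal cells of level $k+1$. By the first condition in (3) there is enough room.

Let $\mu_k^+$ and $\mu_k^-$ be uniform on the positive and the negative atoms of level $k$, respectively, and let $\mu:=\mu_m^+$. Both $\mu_k^\pm$ and $\mu$ give mass $1/N_k$ to each cell of level $k$. An interval cuts at most two such cells, so $\|\mu_k^\pm-\mu\|_\infty\le2/N_k$. By (1),
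$$\|\mu_k^\pm-\mu\|_q\le2N_k^{-\beta}.\tag{5}$$

*Transitions and rewards.* Each positive atom of level $k\ge1$ has a *secret* action. Playing any other action there is a *mistake*. Let $\eta:=N_0^{-\beta}$. For an atom $x$ of level $k$ and an action $a$, let $\sigma$ be negative if $x$ is negative or $a$ is a mistake, and positive otherwise. Put
$$P_{x,a}:=\begin{cases}(1-\frac1\tau)\,\mu_k^\sigma+\frac1\tau\,\mu_{k-1}^\sigma,&k\ge1,\\[2pt] (1-\frac\eta H)\,\mu_0^\sigma+\frac\eta H\,\mu,&k=0.\end{cases}$$
The tent functions $\phi_x(s):=\max\{0,1-|s-x|/\delta_k\}$ are positive on disjoint sets. Define
$$p(\cdot|s,a):=\mu+\sum_x\phi_x(s)(P_{x,a}-\mu),\qquad r(s,a):=1-\eta\sum_{x\text{ negative, level }0}\phi_x(s).$$

*Checking the assumptions.* For $x$ of level $k$, (3) and (5) give $\|P_{x,a}-\mu\|_q\le L\delta_k^\alpha/2$. Also $\eta\le L\delta_0^\alpha/2$. Further,
$$|\phi_x(s)-\phi_x(s')|\le\min\{1,|s-s'|/\delta_k\}\le(|s-s'|/\delta_k)^\alpha.$$
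At most two tents are nonzero at $s$ or $s'$, so Assumptions 1 and 2 hold.

Let $\pi^*$ play the secret action throughout the tent of each atom that has one. The function $h:=H-H\sum_{x\text{ negative}}\phi_x$ solves the Poisson equation for $\pi^*$ with $\rho^*=1$. This is checked directly at the atoms and outside the tents, and it extends to the remaining states by linearity. No reward exceeds 1, so $\pi^*$ is optimal and Assumption 3 holds.

*Regret.* Start at a positive atom of level $m$. The process then stays on the atoms, where
$$1-r(s_t,a_t)=H\,\mathbf 1\{\text{mistake at step }t\}+Ph(s_t,a_t)-h(s_t).$$
Summing over $t$, the expected regret is at least $H\,\mathbb E[\text{number of mistakes}]-H$.

The trajectory consists of cycles through the levels $m,m-1,\dots,0$. Whatever the actions, the cycle lengths are i.i.d. with mean $m\tau+H/\eta$. By Wald's identity, the number $D$ of cycles begun by step $T$ satisfies $\mathbb E D\ge T/(m\tau+H/\eta)$.

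Draw the secret actions independently and uniformly, and let the learner play uniformly at random after step $T$. Suppose that by step $T$ the process enters one of the top $\kappa$ levels with positive sign. This level has at least $2T$ positive atoms, so the atom entered is new with probability at least $1/2$. The secret action of a new atom is independent of the history. Hence a mistake follows with probability at least $1/4$, and the same is true after step $T$.

Thus, given the past, each cycle contains a mistake with probability at least $1-(3/4)^\kappa$. The first $D-1$ cycles end by step $T$, so the expected number of mistakes by then is at least $(1-(3/4)^\kappa)\,\mathbb ED-1$. This holds on average over the secret actions, and so for some choice of them. This proves (4).

*Part (a).* Take $\kappa=1$, $\tau=\lceil(2T)^{1/m}\rceil$, $N_k=\tau^k$ and $\delta_k=(8/L)^{1/\alpha}/N_k$. The first condition in (3) holds by the choice of $m$. The second holds because $\beta=\alpha\le1$ gives $N_{k-1}^{-\beta}/\tau\le N_k^{-\beta}$, and the third by the choice of $\tau$. So
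$$R(T)\ge\frac{HT}{4(m\tau+H)}-2H=\Omega(T^{1-1/m}).$$

*Part (b).* Fix $1<\lambda<\beta/\alpha$. Take $\tau=1$, $N_k=2^{\lceil B\lambda^k\rceil}$ and $\delta_k=2^{-k-3}/N_k$. The first condition in (3) is clear. The second follows from
$$B\lambda^{k-1}(\beta-\alpha\lambda)\ge\alpha(k+4)+\log_2(8/L),$$
which holds for all $k\ge0$ if the constant $B$ is large enough. Let $\kappa=\lceil\sqrt{\log\log T}\rceil$, and let $m\ge\kappa$ be minimal such that the third condition holds. Then $m=(1+o(1))\log\log T/\log\lambda$, while $N_0$ does not depend on $T$. Insert this into (4) and let $\lambda$ approach $\beta/\alpha$. ∎

**Remark 7 (Lipschitz interval probabilities).** Let $\alpha=1$ and $q=\infty$, so that Assumption 2 reads $|p(I|s,a)-p(I|s',a)|\le L|s-s'|$ for all intervals $I$. For $L\ge64$ the theorems give
$$\Omega\big(T^{1-96/L}\big)\le R(T)\le O\big(T^{1-c/(AL)}\big).$$
For $L\ge192$ we have $m\ge5$, so no algorithm attains the rate $\tilde O(T^{3/4})$ of [10].

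**Remark 8 (why $L$ enters the exponent).** For $\alpha=\beta$, each level occupies a share of order $L^{-1/\alpha}$ of the state space, however fine its scale. So $L$ determines the number of levels. Waiting $\tau$ steps at a level allows its scale to be $\tau$ times finer than the next one. Since there is neither a discount factor nor a fixed episode length, $\tau$ can be a power of $T$. As is usual for minimax bounds, the resulting MDP depends on $T$.

## 5 Proof of Theorem 5

We first prove Lemma 4, following the analysis in [6, 10]. We then construct approximate solutions of (2) in each regime. The boundary case takes up Sections 5.4–5.6.

### 5.1 Regret of the Algorithm

Fix $J$, $a$ and $N\le T$. Sum $r_t+g(s_{t+1})-(r+Pg)(s_t,a)$ over the first $N$ visits to $(J,a)$. The terms are martingale differences whose conditional range has length at most $2H$. The sum is affine in $g\in[0,H]^n$, so its extremes are attained at the $2^n$ vertices.

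Apply the Azuma–Hoeffding inequality, with a union bound over the vertices, $J$, $a$ and $N$. Together with (i), this shows that with probability at least $1-1/T$,
$$|\hat Q_g(J,a)-(r+Pg)(s,a)|\le\varepsilon+\mathrm{conf}(J,a)$$
in all episodes and for all $g\in\mathcal G$, $J$, $a$ and $s\in J$. For unvisited pairs this is trivial.

On this event, (ii) shows that the maximum in step 2 is at least $\rho^*-\varepsilon'-\varepsilon$. Hence at a step $t$ of episode $k$ with $s_t\in J_t$,
$$\rho^*-r(s_t,a_t)\le\varepsilon'+2\varepsilon+2\,\mathrm{conf}(J_t,a_t)+Pg_k(s_t,a_t)-g_k(s_t).$$
Outside the event the inequality holds with an extra $2H$, which adds at most $2H$ to the expected regret.

In expectation we may replace $Pg_k(s_t,a_t)$ by $g_k(s_{t+1})$. The last two terms then telescope to at most $H$ per episode, and there are at most $1+n'A\log_2(2T)$ episodes. At the $i$-th visit to a pair, the count in use satisfies $\max\{1,N\}\ge i/2$. By the Cauchy–Schwarz inequality, the confidence terms therefore sum to $O(\sqrt{nn'T\log T})$. This proves Lemma 4. ∎

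Suppose that $\mathcal G$ consists of all $n$-step functions. By (1), condition (i) then holds as soon as
$$2HL\,n^\beta(n')^{-\alpha}\le\varepsilon.\tag{6}$$
We write $n^+$ for the least power of two $n'\ge n$ satisfying (6).

### 5.2 The Case $\alpha<\beta$

Let $m\ge2$, $\varepsilon=H/m^2$ and $\varepsilon'=H/m+\varepsilon$. Put $n_0=1$, $n_{k+1}=n_k^+$ and $g_0=0$. Given the $n_k$-step function $g_k$, define $u_k$ on each interval of $\mathcal I_{n_{k+1}}$ as the infimum of $\mathcal Bg_k-\rho^*+\varepsilon'$ over that interval. Set $g_{k+1}:=\max\{g_k,\min\{H,u_k\}\}$. By (6),
$$\mathcal Bg_k-\rho^*+H/m\le u_k\le\mathcal Bg_k-\rho^*+\varepsilon'.$$

The left inequality and (2) give $g_k\ge h-H+kH/m$ for $k\le m$, by induction. So $g_m\ge h$, and $\mathcal Bg_m-\rho^*+\varepsilon'\ge0$. By the right inequality and monotonicity, $\mathcal Bg_m-\rho^*+\varepsilon'$ also dominates $u_0,\dots,u_{m-1}$. Hence it dominates $g_m$, which is condition (ii).

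We have $\log n_{k+1}\le(\beta/\alpha)\log n_k+O(\log m)$, and so $\log n_{m+1}=O((\beta/\alpha)^m\log m)$. Fix $\zeta\in(0,1)$ and take
$$m=\lfloor(1-\zeta)\log\log T/\log(\beta/\alpha)\rfloor.$$
Then $n_{m+1}=T^{o(1)}$. Lemma 4, with all $n_m$-step functions and $n'=n_{m+1}$, bounds the regret by $(1+o(1))HT/m$. Letting $\zeta\to0$ proves part (c).

### 5.3 The Case $\alpha>\beta$

We combine truncation of the Bellman operator, as in [3], with discounting, as in [12]. For $\varepsilon\in(0,1)$ and $\gamma:=1-\varepsilon/H$ define
$$\mathcal Cf:=\min\big\{H,\max\{0,\ \mathcal B(\gamma f)-\rho^*+\varepsilon\}\big\}.$$
This is a monotone $\gamma$-contraction on the measurable functions with values in $[0,H]$. Let $V$ be its fixed point.

By (2), $\mathcal B(\gamma h)-\rho^*+\varepsilon\ge h\ge0$. Hence $\mathcal Ch\ge h$, so $V\ge h$, and the truncation at 0 is inactive for $V$. Thus $V\le\mathcal BV-\rho^*+\varepsilon$. It follows, in any regime, that
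$$\|g-V\|\le\varepsilon\quad\Longrightarrow\quad\mathcal Bg\ge g+\rho^*-3\varepsilon.\tag{7}$$

Let $\mathcal H_\Lambda$ be the set of functions with values in $[0,H]$ that are $\alpha$-Hölder with constant $\Lambda$. Take $f\in\mathcal H_\Lambda$ and a signed measure $\nu$ of total mass 0. Expanding $f=E_1f+\sum_{k\ge0}(E_{2^{k+1}}f-E_{2^k}f)$ and using (1) gives
$$\Big|\int f\,d\nu\Big|\le\psi(\Lambda)\|\nu\|_q,\qquad\psi(\Lambda):=\sum_{k\ge0}2^{(k+1)\beta}\min\{H,\Lambda2^{-k\alpha}\}.$$
The same bound holds for every $E_nf$.

Since $\alpha>\beta$, dominated convergence gives $\psi(\Lambda)/\Lambda\to0$ as $\Lambda\to\infty$. Fix $\Lambda$, independently of $\varepsilon$, with $L(1+\psi(\Lambda))\le\Lambda$. Then $\mathcal C$ maps the compact set $\mathcal H_\Lambda$ into itself, so $V\in\mathcal H_\Lambda$.

Take $\mathcal G=E_n\mathcal H_\Lambda$, $n'=n$ and $\varepsilon=\Lambda n^{-\alpha}$. Condition (i) holds by the choice of $\Lambda$. By (7), condition (ii) holds for $g=E_nV$ with $\varepsilon'=3\varepsilon$. Choosing $n$ of order $T^{1/(2+2\alpha)}$ proves part (a).

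### 5.4 The Case $\alpha=\beta$: Splitting into Blocks of Scales

Now the series $\psi$ diverges, because all fine scales contribute equally. However, a *probability* distribution cannot fluctuate strongly on a large set at many different scales. We use this to find, among about $AL^{1/\alpha}$ blocks of scales, one in which the transitions damp oscillations.

Stretch the state space to $[0,\ell]$ with $\ell:=L^{1/\alpha}\ge1$. Assumptions 1 and 2 then hold with constant 1. We write $|\cdot|$ for Lebesgue measure on $[0,\ell]$, and $[f]_t$ for the $L^{1/t}$-norm, with $[f]_0=\|f\|$. Put
$$\theta:=\alpha/4,\qquad\omega:=\theta/6.$$

We need the following consequence of integrating the distribution function. If $f\ge0$ and $|\{f>u\}|\le3u^{-1/t}$ for all $u>0$, then for $0\le t^-<t<t^+\le1$,
$$[f\mathbf 1_{f\le1}]_{t^-}+[f\mathbf 1_{f>1}]_{t^+}\le\mathrm{const}(t^-,t,t^+).\tag{8}$$
The constant does not depend on $\ell$.

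Let $m,K\ge1$ be integers, to be chosen later, and put $n_j:=2^{jK}$. For $0\le j<m$, *block $j$* consists of the intervals of all $\mathcal I_n$ with $n_j\le n<n_{j+1}$. For an interval $I$ with halves $I^-,I^+$ let $\Delta_I\nu:=|\nu(I^-)-\nu(I^+)|$. For a fixed pair $(s,a)$ define
$$y_j^{s,a}(x):=\max_{I\ni x,\ I\text{ in block }j}\frac{\Delta_I\,p(\cdot|s,a)}{|I|},\qquad S:=\Big(\sum_{j<m}(y_j^{s,a})^2\Big)^{1/2}.$$

The densities $p(I|s,a)/|I|$ on the successive dyadic partitions form a nonnegative martingale with integral 1. Its increment on $I$ has absolute value $\Delta_I\,p(\cdot|s,a)/|I|$, so $S$ is at most its square function.

Burkholder's inequality [1, Theorem 3.1] states that a martingale $(f_k)$ with increments $d_k$ satisfies
$$u\Pr\Big\{\big(\textstyle\sum_kd_k^2\big)^{1/2}>u\Big\}\le3\sup_k\mathbb E|f_k|.$$
Applied to the uniform distribution on $[0,\ell]$, it gives $|\{S>u\}|\le3/u$.

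We measure the fluctuation of $p(\cdot|s,a)$ in block $j$ by
$$b_j(s,a):=\big[(y_j^{s,a})^{3/4}\mathbf 1_{S\le1}\big]_{3/4-\omega}+\big[(y_j^{s,a})^{3/4}\mathbf 1_{S>1}\big]_{3/4+\omega}.$$
For $1/3\le t\le1$, Minkowski's inequality gives $(\sum_j[f_j]_t^3)^{1/3}\le[(\sum_j|f_j|^3)^{1/3}]_t$. Moreover, $(\sum_j(y_j^{s,a})^{9/4})^{1/3}\le S^{3/4}$. So (8), applied to $S^{3/4}$ with $t=3/4$, yields
$$\sum_{j<m}b_j(s,a)^3\le C\qquad\text{for all }s,a.\tag{9}$$
This bound is independent of $m$, $K$ and $\ell$.

### 5.5 Transitions within One Block

Following Hajłasz [4], call a bounded measurable $z\ge0$ a *gradient* of $v$ if
$$|v(x)-v(x')|\le|x-x'|^\theta\big(z(x)+z(x')\big)\qquad\text{for all }x,x'.$$
Let $\|z\|_*$ be the maximum of $[z]_t$ over $t\in[\theta-2\omega,\theta+2\omega]=[\alpha/6,\alpha/3]$.

**Lemma 9.** *Let $v:[0,\ell]\to[0,H]$ have gradient $z$, and let $g=E_{n_{j+1}}v$. Then for all $s,s',a$,*
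$$|Pg(s,a)-Pg(s',a)|\le|s-s'|^\theta\Big(Hn_j^\theta+C_1\|z\|_*\big(b_j(s,a)+b_j(s',a)\big)\Big).$$

*Proof.* Let $\delta=|s-s'|>0$ and $\nu=p(\cdot|s,a)-p(\cdot|s',a)$, so that $\|\nu\|_q\le\delta^\alpha$. With $v_I$ denoting the mean of $v$ on $I$,
$$\int g\,d\nu=\int E_{n_j}v\,d\nu+\sum_{I\text{ in block }j}\tfrac12(v_{I^-}-v_{I^+})\big(\nu(I^-)-\nu(I^+)\big).$$
By (1), the first term has absolute value at most $H\min\{1,(n_j\delta)^\alpha\}\le H(n_j\delta)^\theta$.

Averaging the gradient inequality over $I^-\times I^+$ gives $\frac12|v_{I^-}-v_{I^+}|\le|I|^{\theta-1}\int_Iz$. So the sum has absolute value at most
$$\int z(x)\sum_{I\ni x}|I|^{\theta-1}\Delta_I\nu\;dx,\tag{10}$$
where here and below $I$ ranges over block $j$. Put
$$Y:=y_j^{s,a}+y_j^{s',a},\qquad w(x):=\max_{I\ni x}\frac{\Delta_I\nu}{2\delta^\alpha|I|^{1/q}}.$$
Since $1-1/q=\alpha=4\theta$, every $I\ni x$ satisfies
$$|I|^{\theta-1}\Delta_I\nu\le\min\big\{2\delta^\alpha w(x)|I|^{-3\theta},\ Y(x)|I|^\theta\big\}.$$
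As in Hedberg's inequality [5], split the sum over $I$ at the length where the two bounds agree. Both parts are geometric series, and together they are at most $C\delta^\theta w(x)^{1/4}Y(x)^{3/4}$. Hence (10) is at most
$$C\delta^\theta\int z\,w^{1/4}\Big((y_j^{s,a})^{3/4}+(y_j^{s',a})^{3/4}\Big).\tag{11}$$

Next we bound $w$. If $q=\infty$, then $w\le1$. If $q<\infty$, the set $\{w>u\}$ is the disjoint union of the maximal intervals $I$ with $\Delta_I\nu>2u\delta^\alpha|I|^{1/q}$. Each of these has a half $I'$ with $|\nu(I')|^q>u^q\delta^{\alpha q}|I|$. Summing over these disjoint halves and using $\|\nu\|_q\le\delta^\alpha$ gives $|\{w>u\}|\le u^{-q}$, so (8) applies to $w^{1/4}$ with $t=1/(4q)=1/4-\theta$. In both cases,
$$[w^{1/4}\mathbf 1_{w\le1}]_{t^-}+[w^{1/4}\mathbf 1_{w>1}]_{t^+}\le C,$$
where $t^-=\max\{0,\frac14-\theta-\omega\}$ and $t^+=\frac14-\theta+\omega$.

Split $\int z\,w^{1/4}(y_j^{s,a})^{3/4}$ into four parts, according to whether $w\le1$ and whether $S\le1$. Apply Hölder's inequality with three factors to each part. The indices for the last two factors are within $\omega$ of $\frac14-\theta$ and of $\frac34$, respectively. So the remaining index, for $z$, is within $2\omega$ of $\theta$, and the integral is at most $C\|z\|_*b_j(s,a)$. The term for $s'$ in (11) is treated in the same way. ∎

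### 5.6 A Block that Damps Oscillations

Sum (9) over the actions and integrate over $s\in[0,\ell]$. This shows that for some $j<m$, the function $b:=\max_ab_j(\cdot,a)$ satisfies
$$b\le C,\qquad\int b^3\le CA\ell/m.$$
All exponents $1/t$ in the definition of $\|\cdot\|_*$ lie in $[3,6/\alpha]$. Hence $\|b\|_*\le C(A\ell/m)^{\alpha/6}$ whenever $m\ge A\ell$. We fix $m=\lceil CA\ell\rceil$, with $C$ so large that
$$C_1\|b\|_*\le1/2.$$

The map $E_{n_{j+1}}\mathcal C$ is a contraction. Let $g$ be its fixed point and $v:=\mathcal Cg$, so that $g=E_{n_{j+1}}v$. Since $g$ is a step function, $v$ is $\alpha$-Hölder by (1). In particular, $v$ has a constant gradient.

Let $z$ be any gradient of $v$. Rewards at distance $\delta$ differ by at most $\min\{1,\delta^\alpha\}\le\delta^\theta$. Neither maximizing over actions nor truncating increases differences. So by Lemma 9,
$$z':=Hn_j^\theta+C_1\|z\|_*\,b$$
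is also a gradient of $v$, and
$$\|z'\|_*\le Hn_j^\theta\ell^{1/3}+\tfrac12\|z\|_*.$$
Iterating gives a gradient with $\|z\|_*\le3Hn_j^\theta\ell^{1/3}$. Since $b\le C$, one more step gives a gradient that is bounded everywhere by $CHn_j^\theta\ell^{1/3}$.

The intervals of $\mathcal I_{n_{j+1}}$ have length $\ell/n_{j+1}$, and therefore
$$\|g-\mathcal Cg\|=\|E_{n_{j+1}}v-v\|\le C_2H\ell\,2^{-K\theta}.$$
Let $K$ be the least positive integer for which the right-hand side is at most $\varepsilon^2/H$. Then
$$\|g-V\|\le\frac{\|g-\mathcal Cg\|}{1-\gamma}\le\varepsilon,$$
and by (7) the function $g$ satisfies (ii) with $\varepsilon'=3\varepsilon$.

The index $j$ depends on the MDP, but $g$ is always an $n$-step function for $n:=2^{mK}$, which does not. Run Algorithm 1 with all $n$-step functions and $n'=n^+$. Then $n=O(\varepsilon^{-8m/\alpha})$ and $n'=O(n\varepsilon^{-1/\alpha})$, so $\sqrt{nn'}\le n'=O(\varepsilon^{-9m/\alpha})$. For $\varepsilon=T^{-\alpha/(24m)}$, Lemma 4 gives
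$$R(T)\le5T^{1-\alpha/(24m)}+O(T^{7/8}\log T).$$
Since $m\le CAL^{1/\alpha}$, this proves part (b). ∎

## 6 Outlook

On the boundary $\alpha=\beta$, the distance of the regret exponent from 1 lies between $c/(AL^{1/\alpha})$ and $C/L^{1/\alpha}$ for large $L$. We have not determined the constant or the dependence on the number of actions. For $\alpha>\beta$ we have shown that the rate of [10] carries over, and we do not claim that it is optimal.

Our arguments are one-dimensional. For partitions of $[0,1]^d$ into boxes, counting cells as in Section 5.3 suggests a threshold at $\alpha=d\beta$. It remains open whether the same three regimes appear there.
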